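# Generating Mixtures Requires Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation-free generative methods are motivated by the cost of estimating a score or a density. *Can such a method succeed where every efficient estimator fails?* We prove that it cannot, once it has to handle mixtures. Take any class of distributions of polynomial metric entropy whose members can be told apart by small circuits. An efficient generator for constant-size mixtures of products over the class, **even with total variation error 0.99**, yields an efficient algorithm that learns a function correlated with the likelihood ratio. Here efficient means of polynomial circuit size. The theorem is **unconditional**: it assumes neither a hardness conjecture nor anything about how the generator works. A converse shows that this amount of estimation is exactly what mixing requires. For families that are Gaussian outside a hidden subspace of bounded dimension, generating mixtures is equivalent to accurate density estimation and yields accurate score estimates.

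## 1 Introduction

Suppose that an algorithm turns i.i.d. samples from an unknown distribution into a new sample. Must it have learned some function of the underlying density? Daneshmand and Soleymani (2025) ask whether function estimation can be avoided. They propose estimation-free sampling (EFS), which moves the training points by gradient descent and then inverts the motion. Part of their motivation is computational: even for Gaussian mixtures, score estimation is intractable under lattice assumptions (Song, 2024). Such lower bounds leave room for generators, because a sampler offers no evident way to evaluate anything.

We answer the question for all efficient generators that can handle simple mixtures, and we do so class by class.

- A generator for constant-size mixtures of products yields a *discriminator*, a weak estimator of the likelihood ratio (Theorem 2).
- Conversely, a discriminator is all that is needed to pass from generating a class to generating these mixtures (Theorem 3).
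- For families with a hidden low-dimensional subspace, the discriminator can be upgraded to accurate density and score estimators (Theorem 5).

In general, the mixtures cannot be dropped and "weak" cannot be replaced by "accurate" (Proposition 8). The proof uses tools from cryptography, but Theorems 2, 3 and 5 make no cryptographic assumption.

## 2 Method

**Conventions.** All objects are indexed by a size parameter $d$, and all statements concern large $d$. "Polynomial" means polynomial in $d$. An algorithm is *efficient* if it is a randomized circuit of polynomial size. It may therefore contain advice that depends on the class, but not on the unknown member. Samples are strings of polynomial length. Real vectors are rounded to polynomially many bits, which has a negligible effect on the smooth densities below.

**Classes.** A class $\mathcal C$ is a set of pairs $(P^0,P^1)$ of distributions. Typically $P^1$ is the data distribution and $P^0$ is noise. The class is *admissible with gap* $\tau\ge 1/\mathrm{poly}(d)$ if:

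- **(A1)** For every inverse-polynomial $\epsilon$, it has an $\epsilon$-net in total variation (TV) of size $2^{\mathrm{poly}(d)}$.
- **(A2)** Every pair has a polynomial-size circuit $T$ with $P^1(T=1)-P^0(T=1)\ge\tau$.

The first condition makes the class statistically learnable. The second says that a useful function exists, and says nothing about finding it.

**Estimation.** A *discriminator* is an efficient algorithm that receives samples from $P^0$ and $P^1$ and returns a Boolean circuit $\hat f$. For every pair in $\mathcal C$, its *advantage* must satisfy

$$\mathbb E\big[P^1(\hat f=1)-P^0(\hat f=1)\big]\ge 1/\mathrm{poly}(d).$$

When $P^1\ll P^0$, the bracket is the covariance under $P^0$ of $\hat f$ with the likelihood ratio $dP^1/dP^0$.

**Generation.** A generator receives training data $\mathcal D$ and outputs one point $Y$. Its *error* for a target $\mu$ is

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y\mid\mathcal D),\mu\big)=\mathrm{TV}\big((\mathcal D,Y),(\mathcal D,Y^{\rm fresh})\big),\tag{1}$$

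where $Y^{\rm fresh}\sim\mu$ is independent of $\mathcal D$. For a diffuse target, copying a training point has error close to 1. We call $\mathcal C$ *generable* if, given samples from both members of a pair and a bit $b$, one can efficiently generate $P^b$ with any inverse-polynomial error.

**Scenes.** Fix a constant $q$ and put $t=\lceil q/\tau^2\rceil$. A *$q$-scene* over $\mathcal C$ is a distribution on $\ell$ visible bits and $r$ patches. It is specified by pairs $(P_j^0,P_j^1)\in\mathcal C$ for $j\le r$, sets $J\subset[\ell]$ and $S\subset[r]$ of size at most $q$, and a Markov kernel $K$. A sample $(M,X_1,\dots,X_r)$ is drawn as follows.

1. The visible bits $M\in\{0,1\}^\ell$ are uniform.
2. The hidden labels are $Z_S\sim K(\cdot\mid M_J)$ and $Z_j=0$ for $j\notin S$.
3. The patch $X_j$ consists of $t$ independent draws from $P_j^{Z_j}$.

A scene is thus a mixture of at most $4^q$ product distributions. One can picture an image that is mostly background, with a few objects whose presence is correlated.

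A generator for scenes receives $n$ samples of the scene and, as extra help, $n$ samples from each $P_j^b$. It is not told $J$, $S$ or $K$. Scenes *can be generated with error* $\epsilon$ if, for all polynomials $\ell$ and $r$, some efficient generator has error at most $\epsilon$ on every scene.

Our reduction uses proofs that can be checked a few bits at a time, where those bits have the same form as the labels of a scene.

**Lemma 1.** *For $0<\epsilon\le1/2$ there is $q_0=O(\log(1/\epsilon))$ with the following property. Let $V(m,\sigma)$ be a Boolean circuit with $m\in\{0,1\}^\ell$. There are polynomial-time algorithms* Prove *and* Extract*, with proofs $z$ of length $r=\mathrm{poly}(|V|)$, and a distribution over tests. Each test $\omega$ is a predicate of $(m_J,z_S)$, for sets $J,S$ of size at most $q_0$ that depend on $\omega$. Moreover:*

*(a) If $V(m,\sigma)=1$ and $z\sim\mathrm{Prove}(m,\sigma)$, every test accepts.*

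*(b) In that case $z_S\sim K_\omega(\cdot\mid m_J)$, for a kernel that depends only on $V$ and $\omega$.*

*(c) If a random test accepts $(m',z')$ with probability at least $\epsilon$, then $\mathrm{Extract}(m',z')$ returns $(m^*,\sigma^*)$ with $V(m^*,\sigma^*)=1$ and $m^*$ within Hamming distance $\ell/4$ of $m'$.*

Suppose that scenes can be generated but no discriminator exists. Let $V$ be the verifier of a digital signature scheme, and proceed in three steps.

*(1) Encoding:* Take $n$ signed random messages. Use each message as the visible part of a training point, and its proof as the hidden labels. Every patch position has its own independently chosen pair.

*(2) Generation:* Run the generator on these data, although they do not come from a scene. Fix a test. An observer who knows only the pairs used by that test cannot notice if all other labels are reset to 0. After the reset, the data do come from a scene, by (b). So the output is new and passes the test with constant probability. The generator never sees the test, so this holds for every test.

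*(3) Decoding:* Read the labels of the output and use (c) to extract a signature on a new message.

The generator therefore forges signatures in every scheme. By classical reductions, this lets us invert every small circuit, including the generator itself. Inverting the generator reveals labels, which gives a discriminator after all.

## 3 Theory

### 3.1 From Generation to Estimation

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $0<\eta<1$, let $q\ge C\log(2/\eta)$ be a constant, and let $\mathcal C$ be admissible. If $q$-scenes over $\mathcal C$ can be generated with error at most $1-\eta$, then $\mathcal C$ has a discriminator.*

The generator is arbitrary. It may be a diffusion model, an adversarial network, or EFS with any potential and optimizer, provided that it runs in polynomial time. Read in the other direction, the theorem turns every lower bound for discrimination into a lower bound for generation.

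### 3.2 From Estimation to Generation

**Theorem 3.** *If an admissible class is generable and has a discriminator, then for every constant $q$ its $q$-scenes can be generated with any inverse-polynomial error.*

A scene with one patch and a constant label is just a product of copies of $P^b$. The two theorems therefore give a characterization.

**Corollary 4.** *Let $\mathcal C$ be admissible and let $q$ be a sufficiently large constant. Its $q$-scenes can be generated with every inverse-polynomial error if and only if $\mathcal C$ is generable and has a discriminator.*

### 3.3 Accurate Estimation of Densities and Scores

For a distribution $P$ on $\mathbb R^d$ and a subspace $W$, define the *erasure* $P_W$ by replacing the component of a sample in $W^\perp$ with fresh standard Gaussian noise.

Fix a constant $k$ and a polynomial $L\ge1$. A *low-dimensional family* $\mathcal P$ is any set of densities on $\mathbb R^d$, closed under orthogonal maps and erasures, in which every $P$ has two properties:

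- It is the product of a density on some $k$-dimensional subspace and the standard Gaussian on the orthogonal complement.
- Its score $s=\nabla\log P$ and its samples satisfy $\mathbb E[ss^\top]\preceq LI$ and $\mathbb E[xx^\top]\preceq LI$.

Both the subspace and the density on it are unknown. Let $\mathcal C^\tau$ consist of the pairs of members at TV distance at least $2\tau$.

**Theorem 5.** *Let $\mathcal P$ be a low-dimensional family, and let $\eta,q$ be as in Theorem 2. The following are equivalent.*

*(i) For every inverse-polynomial $\tau$, the $q$-scenes over $\mathcal C^\tau$ can be generated with error at most $1-\eta$.*

*(ii) For every inverse-polynomial $\epsilon$, an efficient algorithm given samples from any $P\in\mathcal P$ returns a density $\hat P$ with $\mathrm{TV}(\hat P,P)\le\epsilon$, with probability at least $1-\epsilon$. This density can be evaluated and sampled efficiently.*

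*If they hold, the score of every member with a $\mathrm{poly}(d)$-Lipschitz score can be estimated efficiently to any inverse-polynomial error in $L^2(P)$.*

## 4 Examples

**Mixtures of Gaussians.** The *Gaussian pancakes* distribution with hidden unit direction $u$ has density

$$P_u(x)\propto e^{-|x|^2/2}\sum_{m\in\mathbb Z}e^{-(\gamma\langle u,x\rangle-m)^2/(2\beta^2)}.$$

We take $\gamma=\sqrt d$ and $\beta=1/100$. Pancakes are the hard instances for score estimation in Song (2024).

**Corollary 6.** *Suppose that mixtures of polynomially many Gaussians, whose means, covariances and inverse covariances have polynomial norm, can be generated efficiently with error at most $0.99$. Then $\pm u$ and the score of $P_u$ can be estimated efficiently to any inverse-polynomial accuracy.*

Bruna et al. (2021) show that distinguishing these pancakes from the standard Gaussian gives a quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Unless those problems have polynomial-size quantum circuits, giving up score estimation does not make Gaussian mixtures tractable.

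**Mixtures of subcubes.** A subcube distribution fixes some bits and leaves the others uniform.

**Corollary 7.** *Suppose that mixtures of polynomially many subcubes can be generated efficiently with error at most $0.99$. Then polynomial-size decision trees can be learned efficiently from uniform random examples, with accuracy $1/2+1/\mathrm{poly}(d)$.*

**Quadratic residues.** The following examples mark the limits of Theorem 2. The first is folklore.

**Proposition 8.** *Assume that quadratic residuosity modulo Blum integers is hard for polynomial-size circuits.*

*(a) Some admissible class is generable and has no discriminator.*

*(b) For some admissible class, scenes can be generated with any inverse-polynomial error, but no efficient algorithm estimates its densities within TV distance $1/20$ with probability $0.99$.*

## 5 Related works

**Generators and evaluators.** Kearns et al. (1994) distinguished learning a generator from learning an evaluator. The closest predecessor of Theorem 2 is Xiao (2010), who derives hardness of learning generators from hardness of PAC learning, for the class of all polynomial-size circuits. Theorem 2 applies to each class separately and enlarges it only by products and constant-size mixtures. Chewi et al. (2025) obtain density estimators from score estimators. A recent preprint (arXiv:2612.27425) shows that learning a distribution can be exponentially easier than learning its score. This is compatible with Theorem 2, whose general conclusion is weak estimation.

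**Hardness of estimation.** Diakonikolas et al. (2017), Bruna et al. (2021), Gupte et al. (2022) and Song (2024) prove lower bounds for Gaussian mixtures by showing that certain mixtures are hard to distinguish from a Gaussian. Theorem 2 accepts computational statements of this form as input.

**Hardness of generation.** Signatures were used to rule out private synthetic data by Dwork et al. (2009) and, together with probabilistically checkable proofs, by Ullman and Vadhan (2011). De et al. (2015) used them for satisfying assignments. Risteski and Vuong (2026) prove cryptographic hardness of generation for Ising models, with a dichotomy between memorization and hallucination. These results are conditional and concern particular models. In our reduction, the target distribution has to express only one local test, and never the whole verifier.

**Origins of the technique.** Lemma 1 is an honest-verifier zero-knowledge proof of proximity (Ishai and Weiss, 2014). We assemble it from the method of Ishai et al. (2007) and the three-party circuit decomposition of Giacomelli et al. (2016), and claim no novelty for it. Encrypting under many independent keys and checking a few positions comes from non-malleable encryption (Choi et al., 2008). Removing assumptions through auxiliary-input one-way functions goes back to Ostrovsky and Wigderson (1993), and was used in learning theory by Applebaum et al. (2008) and Xiao (2010).

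## 6 Future works

**Advice.** The discriminator of Theorem 2 contains advice chosen by a minimax argument. We do not know natural conditions under which a uniform generator yields a uniform worst-case discriminator.

**Accurate estimation.** Theorem 5 uses rotational symmetry, and Proposition 8 shows that some structure is needed. We do not know whether a generator for all Gaussian mixtures yields an accurate density estimator for all of them.

**Generative AI.** Our reductions lose polynomial factors. Estimation-free methods may still offer polynomial savings where estimation is tractable.

# Appendix

## A Preliminaries

We use three published results.

**Proofs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007). Fix $\delta>0$. From any Boolean circuit $\Phi$ one can construct in polynomial time a verifier that reads $O_\delta(1)$ bits, nonadaptively, from an input $x$ and a proof of polynomial length. If $\Phi(x)=1$, a proof computable from $x$ in polynomial time is always accepted. If $x$ differs from every satisfying input in more than a $\delta$ fraction of positions, every proof is rejected with probability at least $1/2$.

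**Codes** (for example, Spielman, 1996). For some $\kappa>0$, there are binary codes of constant rate with polynomial-time encoding and polynomial-time decoding from a $\kappa$ fraction of errors.

**Forging implies inverting.** Fix $\delta>0$. There is a polynomial-time map from $1^\ell$ and a circuit $g$ of size at most $\ell$ to a signature scheme $\Sigma_g$ for $\ell$-bit messages, in which honest signatures always verify. For every polynomial $n(\ell)$ and constant $a>0$, there is a polynomial-time oracle algorithm $I$ with the following property for all large $\ell$ and all $g$.

Suppose that a randomized oracle $\mathcal F$, given the verification key and $n$ signed uniform messages, signs a new message with probability at least $a$. Then, for uniform $U$,

$$\mathrm{TV}\Big(\big(g(U),\,I^{\mathcal F}(g,g(U))\big),\ \big(g(U),U\big)\Big)\le\delta.\tag{2}$$

This is the composition of three uniform black-box constructions: weak one-way functions from distributional ones (Impagliazzo and Luby, 1989), strong from weak (Yao, 1982), and signatures from one-way functions (Naor and Yung, 1989; Rompel, 1990). Since the constructions and their reductions are black-box, $g$ can be supplied as an auxiliary input. No hardness is assumed.

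## B Proof of Theorem 2

Choose $C$ so that

$$q\ge q_0(\eta/4),\qquad qe^{-q/2}\le\eta/8,\qquad 2^{-q}\le\eta^2/4.$$

Every pair has a polynomial-size *decoder*. It averages the circuit $T$ of (A2) over the $t$ draws in a patch and compares the result with the midpoint of the two possible means. By Hoeffding's inequality, it errs with probability at most $e^{-t\tau^2/2}\le e^{-q/2}$. So any $q$ labels are all decoded correctly with probability at least $1-\eta/8$.

Suppose, for a contradiction, that $\mathcal C$ has no discriminator.

### Step I. A prior that hides labels

Fix $c$, and take a net $\mathcal N\subset\mathcal C$ at scale $d^{-2c}/16$. Consider deterministic circuits of size $d^c$ that receive training samples and a point to classify.

Suppose that for every prior on $\mathcal N$, one such circuit has average advantage at least $d^{-c}$. By the minimax theorem, some distribution over these circuits has advantage at least $d^{-c}$ on every pair in $\mathcal N$. By Hoeffding's inequality, a uniform choice from a suitable list of $O(d^{2c}\log(2|\mathcal N|))$ circuits retains half of this advantage on every such pair. Each circuit reads at most $d^c$ samples, so the advantage is at least $d^{-c}/4$ on all of $\mathcal C$. If this held for all large $d$, we would have a discriminator.

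Hence it fails infinitely often for every $c$. Diagonalizing over $c$ gives an infinite set of values of $d$, with priors $\Pi=\Pi_d$, on which all polynomial-size circuits have average advantage $d^{-\omega(1)}$. We work along this set from now on. It has the following property.

> **(H)** Draw a pair from $\Pi$. Let $b_1,\dots,b_N$ be polynomially many bits which, together with some side information of polynomial length, are independent of the pair. An efficient algorithm given the side information and polynomially many samples from $P^0$ and $P^1$ distinguishes $\bigotimes_iP^{b_i}$ from $(P^0)^{\otimes N}$ with advantage $d^{-\omega(1)}$.

To see this, fix the bits, the side information and the coins by averaging. Then change one factor at a time, simulating the other factors with training samples. The bound is uniform over circuits of a given polynomial size. The side information need not be efficiently samplable, so it may include decoders and samples for other, independently drawn pairs.

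### Step II. The generator forges in every scheme

Let $\ell\ge d$ be polynomial, and consider any signature scheme for $\ell$-bit messages whose verifier has a given polynomial size. Apply Lemma 1 with $\epsilon=\eta/4$ to $V(m,\sigma)=\mathrm{Verify}(vk,m,\sigma)$. This determines $r$. Let $G$ be the generator for scenes of size $(\ell,r)$, and let $n$ be its sample size.

The forger $\mathcal F$ receives $vk$ and signed uniform messages $(m_i,\sigma_i)_{i\le n}$. It proceeds as follows.

1. Draw $r$ independent pairs from $\Pi$.
2. For each $i$, draw $z^{(i)}\sim\mathrm{Prove}(m_i,\sigma_i)$. Form a training point with visible part $m_i$, whose $j$th patch is drawn with label $z^{(i)}_j$.
3. Run $G$ on these points and on $n$ extra samples from each $P_j^b$. Call the output $(M',X')$.
4. Decode all patches of $X'$ to obtain $Z'$, and return $\mathrm{Extract}(M',Z')$.

The forger uses each pair only through its decoder and a pool of $n(t+1)$ samples from each of its two distributions. These objects are independent of the forger's input. Given them, $\mathcal F$ is efficient.

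Call $M'$ *new* if its Hamming distance from every $m_i$ exceeds $\ell/4$. Fix $vk$ and a test $\omega$ with sets $J,S$. Let $E_\omega$ be the event that $M'$ is new and $\omega$ accepts $(M',Z')$.

First modify the experiment by drawing all training patches outside $S$ with label 0. By Lemma 1(b), conditionally on the pairs, the training points are now i.i.d. samples of the scene with kernel $K_\omega$.

Consider a fresh sample of this scene. Every message has a valid signature, so by Lemma 1(a) and (b) its true labels pass $\omega$. They are decoded correctly on $S$ with probability at least $1-\eta/8$. Its visible part is new with probability at least $1-ne^{-\ell/8}$. By (1), the modified experiment therefore satisfies

$$\Pr(E_\omega)\ge\eta-\eta/8-o(1).$$

Now restore the labels outside $S$, one position $j$ at a time. Deciding $E_\omega$ requires only the decoders of positions in $S$. The messages, proofs and other pairs are independent of pair $j$. Thus (H) shows that each restoration changes $\Pr(E_\omega)$ by $d^{-\omega(1)}$. In the actual experiment, $\Pr(E_\omega)\ge3\eta/4$ for every $\omega$.

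The actual experiment does not depend on $\omega$. Let $A$ be the probability that a random test accepts $(M',Z')$. Averaging over $\omega$ gives $\mathbb E[A\,\mathbf 1\{M'\text{ is new}\}]\ge3\eta/4$, and hence

$$\Pr\big(M'\text{ is new and }A\ge\eta/4\big)\ge\eta/2.$$

On this event, Lemma 1(c) returns a valid signed message $m^*$ within distance $\ell/4$ of $M'$. It differs from every $m_i$. So $\mathcal F$ forges with probability at least $\eta/2$, in every scheme of the given size.

### Step III. Inverting the generator

Draw $q$ new independent pairs from $\Pi$. Let $\mu$ be the scene with $q$ visible bits, $q$ patches, and labels $Z=M$. Give its generator training data $\mathcal D$. Write the output as $(M(U),g(U))$, where $U$ denotes the coins and $g(U)$ the patches. Let $\nu$ be the law of this output given $\mathcal D$.

The circuit $g$ has size at most some polynomial $\ell\ge d$. Form $\Sigma_g$ with $\delta=\eta^2/8$. Step II supplies a forger for every value of $\mathcal D$, so (2) holds for every value of $\mathcal D$. The parameters are not circular: the generator for this small scene determines $\ell$, which determines $r$, which determines the sample size in Step II.

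Given the patches $X$ of a fresh sample $(M,X)\sim\mu$, predict

$$\hat M=M\big(I^{\mathcal F}(g,X)\big).$$

For the analysis only, let $\mathrm{dec}(x)$ be the vector of decoded labels, and put

$$w(x)=\min\{\mu(\mathrm{dec}(x),x),\ \nu(\mathrm{dec}(x),x)\},\qquad \bar w=\sum_xw(x).$$

Then $\bar w\ge1-\mathrm{TV}(\mu,\nu)-\eta/8$, so $\mathbb E\bar w\ge7\eta/8$.

An exact inverter would draw $\hat M$ from $\nu(\cdot\mid X)$. By Cauchy–Schwarz, it would succeed with probability at least

$$\sum_xw(x)\,\nu(\mathrm{dec}(x)\mid x)\ \ge\ \sum_{x:\,\nu(x)>0}\frac{w(x)^2}{\nu(x)}\ \ge\ \bar w^2.$$

Since $w(x)\le\nu(x)$, using $I^{\mathcal F}$ instead lowers the first sum by at most $\delta$. Therefore

$$\Pr(\hat M=M)\ge(7\eta/8)^2-\eta^2/8\ge\eta^2/2.$$

On the other hand, the predictor uses these $q$ pairs only through samples. Its polynomially many calls to $\mathcal F$ use independent pairs, whose decoders and sample pools count as side information. By (H), we may redraw the $q$ patches of $X$ with label 0, changing the success probability by $o(1)$. Then $\hat M$ is independent of $M$, so

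$$\Pr(\hat M=M)\le2^{-q}+o(1)\le\eta^2/4+o(1).$$

This is a contradiction. ∎

### B.1 Proof of the Auxiliary Lemma 1

*Sharing the computation.* Write $V$ with NAND gates. Work over $\mathbb F_2$, with indices modulo 3. Split each input bit into three uniformly random shares with the correct sum. At a gate with shared inputs $a$ and $b$, draw fresh bits $\rho_1,\rho_2,\rho_3$ and define the output shares by

$$c_i=1+a_ib_i+a_ib_{i+1}+a_{i+1}b_i+\rho_i+\rho_{i+1}.\tag{3}$$

They sum to $1+ab$, whatever the $\rho_i$ are.

The *view* $v_i$ lists all shares and all bits $\rho$ with index $i$. It also lists the triple of shares of the final output. Call $(v_i,v_{i+1})$ *consistent* if:

- equation (3) for $c_i$ holds at every gate;
- the two views list the same output triple, and it sums to 1;
- the $i$th entry of that triple is the output share in $v_i$.

If all three pairs are consistent, adding the shares gives an accepting computation.

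For an accepted input, the law of $(v_i,v_{i+1})$ does not depend on the input. Indeed, the input shares in these views, their bits $\rho$, and the gate outputs $c_{i+1}$ are independent and uniform, because each $c_{i+1}$ is masked by a fresh $\rho_{i+2}$. Consistency determines everything else.

*One proof.* Let $s_i\in\{0,1\}^\ell$ be the share of $m$ in $v_i$, and let $e_i$ be the codeword encoding $v_i$. Let $\Phi_i$ check that $e_i,e_{i+1}$ encode a consistent pair and that $s_i$ is the message share of the first view. Repeat the three blocks $s_i,e_i,e_{i+1}$ so that they have equal length. Queries to a repeated block are answered from a single stored copy.

The proof consists of all $s_i$ and $e_i$, and a proof of proximity for each $\Phi_i$ with $\delta=\frac13\min(\kappa,1/16)$. The basic test chooses uniformly among four checks. Three of them run the proximity verifiers. The fourth checks $m_j=s_{1,j}+s_{2,j}+s_{3,j}$ at a uniform index $j$.

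Property (a) is immediate. For (b), a proximity check reads a function of $(v_i,v_{i+1})$, whose law is fixed. The fourth check reads three uniform bits with sum $m_j$.

Suppose that the basic test rejects $(m',z')$ with probability less than $1/64$. Then each check rejects with probability less than $1/16$. So each triple of blocks is within relative distance $\delta$ of a satisfying input, and each block is within $3\delta$ of its counterpart.

The $e_i$ therefore decode to three views that form consistent pairs, and adding their shares gives an accepted $(m^*,\sigma^*)$. Each $s_i$ is within distance $\ell/16$ of the decoded message share. By the fourth check, $m'$ is within $\ell/16$ of $s_1+s_2+s_3$. Hence $m'$ is within $\ell/4$ of $m^*$.

*Repetition.* Use $R=\lceil64\ln(2/\epsilon)\rceil$ independent proofs, and run one independent basic test on each. Independence preserves (a) and (b). Since $(1-1/64)^R<\epsilon$, acceptance with probability at least $\epsilon$ forces some copy to be rejected with probability less than $1/64$. Extract decodes every copy and returns a result that satisfies (c). ∎

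## C Proof of Theorem 3

Let the discriminator have advantage $\alpha$. One run returns a function with advantage at least $\alpha/2$ with probability at least $\alpha/2$. By repeating and validating, we find for every position $j$ a function $f_j$ whose means $a_j^b=\mathbb E_{P_j^b}f_j$ satisfy $a_j^1-a_j^0\ge\alpha/4$. This and the estimates below fail with exponentially small probability.

Apply $f_j$ to the first draw of patch $j$, and put

$$\tilde Z_j=\frac{f_j-a_j^0}{a_j^1-a_j^0}.$$

Given $(M,Z)$, these variables are independent, are bounded by $4/\alpha$, and have means $Z_j$. For sets $J',S'$ of size at most $2q$, it follows that

$$\Pr(M_{J'}=m,\ Z_{S'}=z)=\mathbb E\Big[\mathbf 1\{M_{J'}=m\}\prod_{j\in S':\,z_j=1}\tilde Z_j\prod_{j\in S':\,z_j=0}(1-\tilde Z_j)\Big].$$

The $a_j^b$ can be estimated from the extra samples. So all these marginals can be estimated to any inverse-polynomial accuracy.

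Search over all $(\hat J,\hat S)$ and all kernels $\hat K$ on a fine inverse-polynomial grid for a candidate that matches the estimates. There are polynomially many candidates, since $q$ is constant. Outside $J\cup\hat J$ and $S\cup\hat S$, both the true law and the candidate have independent uniform visible bits and zero labels. Their TV distance therefore equals that of one of the matched marginals, and can be made at most $\epsilon/3$.

Draw $(M,Z)$ from the candidate. Produce each of the $rt$ required draws with the generator for $\mathcal C$, using separate training samples and error $\epsilon/(3rt)$. The total error is at most $\epsilon$. ∎

## D Proof of Theorem 5

Differentiating along a translation or a path of linear maps, and applying Cauchy–Schwarz, gives

$$\mathrm{TV}\big(P,P(\cdot-v)\big)\le\sqrt L\,|v|,\qquad \mathrm{TV}(P,A_\#P)=O(dL\|A-I\|)\quad\text{if }\|A-I\|\le\tfrac12.\tag{4}$$

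By the first bound and the moment assumption, any marginal of dimension at most $2k$ is within $\epsilon$ of its histogram on $\mathrm{poly}(L/\epsilon)$ cubes. Such marginals can therefore be learned efficiently.

Two members of $\mathcal P$ differ only on the sum of their hidden subspaces, so a union of these cubes gives (A2) for $\mathcal C^\tau$. Discretizing the histogram weights and the subspace gives (A1). Thus $\mathcal C^\tau$ is admissible with gap $\tau$.

If (ii) holds, $\mathcal C^\tau$ is generable, and $\mathbf 1\{\hat P^1>\hat P^0\}$ is a discriminator. Theorem 3 then gives (i). For the other direction, we first show that a discriminator locates a hidden direction.

**Lemma 9.** *Let $P$ have hidden subspace $H$, and let $W\subsetneq H$ be known. Suppose that a discriminator has advantage at least $\alpha\ge1/\mathrm{poly}(d)$ on every orthogonal image of the pair $(P_W,P)$. For every inverse-polynomial $\zeta$, an efficient algorithm with samples from $P$ finds a unit vector $w\perp W$ that, with probability at least $1-\zeta$, is within distance $\zeta$ of $H$.*

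*Proof.* For a symmetric matrix $0\preceq C\preceq I$ on $W^\perp$, let $P_C$ be the law of

$$x_W+C^{1/2}x_{W^\perp}+(I-C)^{1/2}g,\qquad x\sim P,$$

where $g$ is standard Gaussian on $W^\perp$. Let $F(C)$ be the advantage of the discriminator on $(P_W,O_\#P_C)$, averaged over a Haar-distributed orthogonal map $O$ of $W^\perp$. Samples from $P$ provide bounded unbiased estimates of $F(C)$.

We have $F(0)=0$ and $F(I)\ge\alpha$. For some polynomial $\Lambda$,

$$|F(C)|\le\Lambda\|C\|^{1/2},\qquad|F(C)-F(I)|\le\Lambda\|I-C\|^{1/2}.\tag{5}$$

The second bound follows from (4). For the first, condition on $x$ and compare $N(C^{1/2}x_{W^\perp},I-C)$ with $N(0,I)$. In both cases, multiply by the number of samples that the discriminator reads.

Let the columns of $U$ be an orthonormal basis of $H\cap W^\perp$. The characteristic function of $P_C$ has the form

$$\xi\mapsto e^{-|\xi|^2/2}\,\psi\big(\xi_W,\ U^\top C^{1/2}\xi_{W^\perp}\big),$$

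with $\psi$ independent of $C$. The law of $OC^{1/2}U$ depends only on its Gram matrix. Hence $F(C)$ depends only on $U^\top CU$. Extend $F$ to all symmetric matrices as a function of $U^\top CU$ bounded by 1.

Let $\Gamma$ be a standard Gaussian vector in the Euclidean space of symmetric matrices on $W^\perp$. For small $h$, define

$$B=\frac1h\int_{\sqrt h}^{1-\sqrt h}\mathbb E\big[F(\theta I+h\Gamma)\,\Gamma\big]\,d\theta.$$

The components of $\Gamma$ orthogonal to the matrices $UAU^\top$ have mean zero and are independent of $F(\theta I+h\Gamma)$. So the range of $B$ lies in $H\cap W^\perp$.

Differentiating the Gaussian density shows that $h^{-1}\mathbb E[F(\theta I+h\Gamma)\operatorname{tr}\Gamma]$ is the derivative of $\mathbb EF(\theta I+h\Gamma)$ in $\theta$. By (5), for a sufficiently small inverse-polynomial $h\le d^{-4}$,

$$\operatorname{tr}B=\mathbb EF\big((1-\sqrt h)I+h\Gamma\big)-\mathbb EF\big(\sqrt h\,I+h\Gamma\big)\ge\alpha/2.$$

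Thus the largest eigenvalue of $B$ is at least $\alpha/(2k)$.

Except with exponentially small probability, $0\preceq\theta I+h\Gamma\preceq I$. Monte Carlo therefore gives a symmetric estimate $\hat B$ with $\|\hat B-B\|\le\zeta\alpha/(4k)$, with probability at least $1-\zeta$. Its top eigenvalue $\hat\lambda$ is at least $\alpha/(4k)$. The corresponding eigenvector $w$ satisfies $\mathrm{dist}(w,H)\le\|\hat B-B\|/\hat\lambda\le\zeta$. ∎

Now assume (i), and take $\tau=\epsilon/20$. Theorem 2 gives a discriminator for $\mathcal C^\tau$. Starting from $W_0=\{0\}$, run the algorithm of Lemma 9 for $k$ rounds, with fresh samples in each round. Obtain $W_i$ by adjoining its output $w_i$ to $W_{i-1}$.

Suppose that $W_{i-1}\subset H$ and $\mathrm{TV}(P,P_{W_{i-1}})\ge2\tau$. Then Lemma 9 applies, and $w_i$ is within $\zeta_i$ of $H$. A rotation within $O(\zeta_i)$ of the identity fixes $W_{i-1}$ and moves $H$ to a subspace containing $w_i$. For the rest of the analysis, replace $P$ by its rotated image. By (4), this changes each later sample by $O(dL\zeta_i)$ in TV.

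Choose $\zeta_k,\dots,\zeta_1$ in that order, so that each replacement changes the joint law of all later samples by at most $\epsilon/(10k)$. Since $k$ is constant, every $\zeta_i$ is inverse-polynomial.

If the lemma applies in every round, then $W_k=H$ and $P_{W_k}=P$. Otherwise, $\mathrm{TV}(P,P_{W_i})<2\tau$ at some round. Erasure is a Markov kernel and $(P_{W_i})_{W_k}=P_{W_i}$, so $\mathrm{TV}(P,P_{W_k})<4\tau$, whatever the later rounds return.

Undoing the replacements gives $\mathrm{TV}(P,P_{W_k})\le\epsilon/2$ for the original $P$, with probability at least $1-\epsilon/2$. A histogram estimate on $W_k$, multiplied by the standard Gaussian on $W_k^\perp$, proves (ii). The statement about scores follows from the next lemma. ∎

**Lemma 10.** *Let $P$ have an $L$-Lipschitz score $s$, with $L\ge1$ polynomial. For every inverse-polynomial $\epsilon'$ there is an inverse-polynomial $\epsilon$ such that any efficiently evaluable density $\hat P$ with $\mathrm{TV}(\hat P,P)\le\epsilon$ gives an efficiently evaluable $\hat s$ with $\mathbb E_P|\hat s-s|^2\le\epsilon'$.*

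*Proof.* For a coordinate vector $e$, let $\hat s_e(x)$ be $h^{-1}\log(\hat P(x+he)/\hat P(x))$, clipped to $[-R,R]$ and set to 0 where undefined.

Put $\varphi=\log(\hat P/P)$. Markov's inequality gives $P(|\varphi|>h^2)\le4\epsilon/h^2$ for $h\le1$. Integrating the inequality $P(x+\lambda e)\ge P(x)e^{\lambda s_e(x)-L\lambda^2/2}$ gives $\mathbb Ee^{\lambda s_e}\le e^{L\lambda^2/2}$. In particular, $\mathbb Es_e^4=O(L^2)$ and the translation bound in (4) holds.

Outside an event of probability $p\le8\epsilon/h^2+h\sqrt L$, both $|\varphi(x)|$ and $|\varphi(x+he)|$ are at most $h^2$. The unclipped quotient is then within $(L+2)h$ of $s_e(x)$. Therefore

$$\mathbb E(\hat s_e-s_e)^2=O\big(L^2h^2+R^2p+L^2/R^2\big).$$

Choose $R$, then $h$, then $\epsilon$, and sum over the coordinates. ∎

## E Proofs for Section 4

**Proof of Corollary 6.** Consider the pairs $(N(0,I_d),P_u)$. The test $\mathrm{dist}(\gamma\langle u,x\rangle,\mathbb Z)\le1/10$ gives (A2) with $\tau=1/2$, and a net of directions gives (A1). In particular, $t$ is constant. Discarding the terms with $|m|>d$ shows that $P_u$ is exponentially close to a mixture of $2d+1$ Gaussians.

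It remains to make the visible bits Gaussian. Put $\sigma=1/(d\ell)$. Let $\xi$ have weights proportional to $e^{-\xi^2/2}$ on $\frac\sigma d(\mathbb Z+\frac12)\cap[-d,d]$. Replace each visible bit by $\xi+\sigma g$, where $g$ is standard Gaussian and the sign of $\xi$ is conditioned to encode the bit.

Each conditional law is a mixture of polynomially many Gaussians. For a fair bit, Poisson summation shows that the result is exponentially close to $N(0,1+\sigma^2)$. Taking signs recovers all $\ell$ bits except with probability $O(1/d)$.

At most $q$ visible coordinates and $qt$ draws in a scene are not independent Gaussian noise, up to these errors. The transformed scene is therefore exponentially close to a mixture of polynomially many Gaussians with the stated parameter bounds. Transforming the data, generating, and taking signs produces scenes with error at most $0.99+o(1)$.

Theorem 2 with $\eta=1/200$ gives a discriminator. Lemma 9 with $W=\{0\}$ recovers $\pm u$. The score of $P_u$ is $O(d)$-Lipschitz, because $\log\sum_me^{-(y-m)^2/(2\beta^2)}$ is a fixed smooth periodic function. Now (4) and Lemma 10 give the score estimate. ∎

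**Proof of Corollary 7.** For a decision tree $f$, let $P^1$ be the law of $(x,f(x))$ with $x$ uniform, and let $P^0$ be uniform on $\{0,1\}^{d+1}$. These pairs form an admissible class with $\tau=1/2$.

The distribution $P^1$ is a mixture with one subcube per leaf. Since $q$ and $t$ are constant, every scene is a mixture of polynomially many subcubes. Theorem 2 gives a discriminator with advantage $\alpha\ge1/\mathrm{poly}(d)$.

To predict $f(x)$, draw a uniform bit $b$. Output $b$ if $\hat f(x,b)=1$, and $1-b$ otherwise. This is correct with probability at least $1/2+\alpha$. ∎

**Proof of Proposition 8.** (a) For a $d$-bit Blum integer $N$, let $P^b$ be the law of $(N,(-1)^bx^2\bmod N)$, with $x$ uniform in $\mathbb Z_N^*$. A circuit containing the factors of $N$ separates the pair perfectly, so the class is admissible. One sample reveals $N$, so the class is generable. Training samples can be simulated from $N$, so a discriminator would decide quadratic residuosity with inverse-polynomial advantage.

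(b) Modify $P^b$ so that, with probability $1/2$, it outputs $N$ and the label $b$ in the clear. The class remains admissible and generable, and it now has a discriminator with advantage $1/2$. Theorem 3 generates its scenes.

The two distributions still have disjoint supports. If both are estimated within TV distance $1/20$, then $\mathbf 1\{\hat P^1>\hat P^0\}$ has advantage at least $4/5$. Allowing for the failure probability, its expected advantage exceeds $3/4$. The samples in the clear contribute at most $1/2$. The remainder is a constant advantage for quadratic residuosity, contrary to the assumption. ∎
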